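# The price of time-bombs: optimal approximation ratios from a deterministic packing oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the 0–1 Time-Bomb Knapsack Problem, each packed item may explode, independently of the others, and wipe out the whole profit. We ask how much of the optimal expected profit can be secured by calling a solver for the deterministic problem, under a knapsack or any other downward-closed constraint. If the solver has approximation ratio $\rho$, then for fixed $\varepsilon>0$ a linear number of calls gives ratio $(1+\varepsilon)g(\rho)$, where $g(\rho)=e^{\rho/e}$ for $\rho\le e$ and $g(\rho)=\rho$ for $\rho\ge e$. For general constraints this is optimal: a smaller ratio needs exponentially many calls, and is NP-hard on an explicit family. With an exact solver the threshold is thus $e^{1/e}\approx1.445$, and it rises to $3/2$ when the number of calls is sublinear. Assuming the Almost-Exponential Time Hypothesis, $e^{1/e}$ is also the exact approximation threshold when the only constraint is a bipartite conflict graph.

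*Keywords:* knapsack problem, stochastic optimization, approximation algorithms, oracle complexity

## 1. Introduction

The 0–1 Time-Bomb Knapsack Problem (01-TB-KP) was introduced by Monaci, Pike-Burke and Santini [12]. Every item has a profit, a weight and a probability of exploding, and one explosion destroys the entire load. The goal is a load of maximum expected profit within a given capacity.

The methods of [12] rely on an oracle for the deterministic knapsack problem. Their combinatorial lower bound calls it once, and falls about 62% short of the best known value on average over their benchmark. Their subset enumeration is exact, but makes up to $2^t$ calls when there are $t$ time-bombs. We ask what can be guaranteed between these two extremes.

The question matters most when the loading rules go beyond a single capacity. A forwarder of hazardous goods, for example, must also keep incompatible goods apart. Dynamic programming over weights is then no longer available, but a deterministic solver, exact or approximate, often is. We therefore treat the constraint as a black box.

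Section 2 defines the problem and reviews related work. Section 3 derives bounds from the oracle, Section 4 turns them into algorithms, and Section 5 proves that the ratios are optimal. Our contributions, for $n$ items and fixed $\varepsilon>0$, are the following.

- For any downward-closed constraint, $O(n)$ calls to a $\rho$-approximate solver give ratio $(1+\varepsilon)g(\rho)$ (Theorem 4.1). The best general guarantee we can extract from earlier work is $\rho+1+\varepsilon$. For $\rho=1$ the ratio falls from 2 to about 1.445, and for $\rho\ge e$ the time-bombs cost only the factor $1+\varepsilon$.
- If a knapsack capacity is imposed on top of the constraint handled by the solver, polynomially many calls give $(1+\varepsilon)g(\rho+1)$ (Theorem 4.3). For the 01-TB-KP with a perfect conflict graph this is about 2.087.
- For every rational $\rho\geq 1$, improving either constant for general constraints takes $2^{\Omega(n)}$ calls, and is NP-hard on an explicit family (Theorems 5.3 and 5.5).
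- With an exact solver, $O(\log\log n)$ calls give ratio $3/2+\varepsilon$. For general constraints, any ratio below $3/2$ needs $\Omega(n)$ calls (Theorems 4.2 and 5.4).
- Under the Almost-Exponential Time Hypothesis, $e^{1/e}$ cannot be improved in polynomial time for bipartite conflict graphs, even without a capacity (Theorem 5.6).

The negative results do not apply to the plain 01-TB-KP with known weights, whose structure can be exploited directly.

## 2. Problem definition

Each item $j\in N=\{1,\dots,n\}$ has a rational profit $p_j\ge0$ and a rational explosion probability $q_j\in[0,1)$. Not all profits are zero. Let $T=\{j:q_j>0\}$ be the set of time-bombs, let $t=|T|$, and put

$$\pi_j=1-q_j,\qquad o_j=q_j/\pi_j,\qquad \ell_j=-\ln\pi_j .$$

We write $\pi(S)=\prod_{j\in S}\pi_j$. For every other vector $v$ we write $v(S)=\sum_{j\in S}v_j$.

The feasible sets form a family $\mathcal F\subseteq2^N$ that is closed under taking subsets and contains all singletons. The problem is

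$$z^*=\max_{S\in\mathcal F}f(S),\qquad f(S)=p(S)\,\pi(S).$$

The 01-TB-KP is the case $\mathcal F=\{S:w(S)\le c\}$. A solution has *ratio* $\lambda$ if its value is at least $z^*/\lambda$. The function $f$ is subadditive on disjoint sets, so $z_0=\max_jp_j\pi_j$ satisfies

$$z_0\le z^*\le nz_0. \tag{1}$$

A *$\rho$-oracle* receives deterministic profits $v\ge0$ and returns $S\in\mathcal F$ with $\rho\,v(S)\ge\max_{S'\in\mathcal F}v(S')$. It is *exact* if $\rho=1$. Finally, let

$$g(\rho)=\max_{Q\ge0}\,(\rho+eQ)\,e^{-Q}=\begin{cases}e^{\rho/e}&1\le\rho\le e,\\ \rho&\rho\ge e.\end{cases} \tag{2}$$

The maximum is attained at $Q=\max\{0,1-\rho/e\}$.

### 2.1. Related problems

Montemanni and Smith [13] improved the computational results of [12] using partial linearizations. Independently of the knapsack literature, the objective $f$ has been studied under the name *all-or-nothing*, for subsets by Goldberg and Rudolf [6] and for paths by Goldberg and Poss [5].

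The journal version of [6] is the work closest to ours. It considers downward-closed families, reduces the problem to a sequence of constrained linear problems, and derives an approximation scheme for matchings. A natural constraint to add is a budget on $\ell(S)$. For budgeted problems, Kulik, Shachnai and Tamir [9] obtain ratio $\rho+1+\varepsilon$ by Lagrangian relaxation, provided that a $\rho$-approximation remains available after fixing a few items. They show that this ratio is tight for their method. Guessing the budget transfers the ratio to $f$. Doron-Arad and Shachnai [4] apply [9] to obtain ratio 2 for budgeted stable sets in perfect graphs.

Our algorithms follow the Lagrangian pattern of [9]: penalize the profits, then keep or trim the oracle's answer. The gain comes from never fixing a budget, and from trimming with the $1/e$ bound for the odds theorem of Bruss [2].

Lower bounds for nonlinear objectives with a linear optimization oracle were proved by Lee, Onn and Weismantel [10] and by Bruggmann and Zenklusen [1], who hide a random set from the oracle as we do. The idea of turning an oracle bound into NP-hardness by list decoding is due to Dobzinski and Vondrák [3].

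## 3. Upper and lower bounds from the oracle

Fix a target $z>0$. We construct deterministic profits for which the oracle's answer either contains a solution of value at least $z$ or bounds $z^*$ from above.

### 3.1. Guessing the riskiest item

For an item $h$, define $v=v^{h,z}$ by

$$v_j=\begin{cases}\pi_hp_h&j=h,\\ \max\{0,\ \pi_hp_j-ezq_j\}&j\ne h,\ q_j\le q_h,\\ 0&q_j>q_h.\end{cases} \tag{3}$$

Item $h$ is not forced into the solution, which matters because an approximate oracle offers no way to force it. The first lemma is Bruss's bound [2], with a proof for completeness.

**Lemma 3.1.** *If $o(R)\ge1$ and $o(R\setminus\{i\})<1$ for some $i\in R$, then $o(R)\,\pi(R)\ge1/e$.*

*Proof.* Let $s=o(R\setminus\{i\})$. Since $\pi_j=1/(1+o_j)\ge e^{-o_j}$,

$$o(R)\,\pi(R)\ge e^{-s}\,\frac{s+o_i}{1+o_i}\ge\frac{e^{-s}}{2-s}\ge\frac1e .$$

The second inequality holds because the fraction increases with $o_i$ and $o_i\ge1-s$. The third is $2-s\le e^{1-s}$. □

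**Lemma 3.2 (lower bound).** *If $v^{h,z}(S)\ge z$, then a set $R\subseteq S$ with $f(R)\ge z$ can be found in polynomial time.*

*Proof.* Delete from $S$ the items with $v_j=0$, and let $S'=S\setminus\{h\}$. Every $j\in S'$ has $\pi_j\ge\pi_h$, and hence

$$p_j\ge ez\,q_j/\pi_h\ge ez\,o_j .$$

Suppose that $o(S')\ge1$. Order $S'$ arbitrarily and let $R$ be its shortest prefix with $o(R)\ge1$. Lemma 3.1 gives $f(R)\ge ez\,o(R)\pi(R)\ge z$.

Otherwise $\pi(S')\ge e^{-o(S')}\ge1/e$, and we take $R=S$. Whether or not $h\in S$,

$$f(S)\ge\pi_h\,p(S)\,\pi(S')=\big(v(S)+ez\,q(S')\big)\pi(S')\ge z\big(\pi(S')+q(S')\big)\ge z .$$

The last step is Boole's inequality, $\pi(S')\ge1-q(S')$. □

**Lemma 3.3 (upper bound).** *Let $S^*$ be optimal, and let $h$ maximize $q_j$ over $S^*$. If $v^{h,z}(S^*)<\rho z$, then $z^*<g(\rho)z$.*

*Proof.* Let $Q=q(S^*\setminus\{h\})$. By (3) we have $\pi_h\,p(S^*)\le v(S^*)+ezQ$, and also $\pi(S^*\setminus\{h\})\le e^{-Q}$. Thus $z^*<z(\rho+eQ)e^{-Q}\le g(\rho)z$. □

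### 3.2. Bounds without guessing

The guess can be avoided by using a convex penalty, at the price of a larger constant. Let

$$\Psi(L)=\begin{cases}4\sqrt2\,\sinh(L/2)&0\le L\le\ln2,\\ \tfrac32e^L-1&L\ge\ln2.\end{cases}$$

Both pieces have value 2 and slope 3 at $\ln2$, so $\Psi$ is convex. Since $\Psi(0)=0$, it is also superadditive. Moreover,

$$2\sqrt2\,L\le\Psi(L)\le\tfrac32e^L-1 . \tag{4}$$

The left side is the tangent at 0. For the right side, take $L\le\ln2$ and put $y=e^{L/2}$. The difference is then $(y-\sqrt2)^2(3y+2\sqrt2)/(2y)\ge0$.

Define $u^z_j=\max\{0,\ p_j-z\Psi(\ell_j)\}$.

**Lemma 3.4.** *(a) If $u^z(S)\ge z$, then a set $R\subseteq S$ with $f(R)\ge z$ can be found in polynomial time. (b) If $S^*$ is optimal and $u^z(S^*)<z$, then $z^*<\frac32z$.*

*Proof.* (a) Scale the profits so that $z=1$. Delete the items with $u_j^z=0$, so that $p_j\ge\Psi(\ell_j)$ on $S$, and sort $S$ by non-increasing $\ell_j$. We show that some prefix has value at least 1.

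If the first item has $\ell_j\ge\ln2$, its value is at least $\frac32-\pi_j\ge1$. If $L=\ell(S)<3/4$, then $f(S)\ge(1+2\sqrt2L)e^{-L}\ge1$, because $e^L\le1+(e-1)L$ on $[0,1]$.

In the remaining case, let $R$ be the shortest prefix with $L=\ell(R)\ge3/4$. Since $\ln2<3/4$, it has at least two items.

- If $|R|\ge3$, its last item has $\ell_j<3/8$, so $L\in[3/4,9/8]$. By (4), $f(R)\ge2\sqrt2Le^{-L}$. This function is log-concave, and it exceeds 1 at both endpoints because $9/2>e^{3/2}$ and $81/8>e^{9/4}$.
- If $|R|=2$, then $L\in[3/4,2\ln2]$, and convexity gives $f(R)\ge2\Psi(L/2)e^{-L}=8\sqrt2\sinh(L/4)e^{-L}$. This function is also log-concave. It is at least $2\sqrt2Le^{-L}>1$ at $L=3/4$, and it equals 1 at $L=2\ln2$.

(b) With $L=\ell(S^*)$, superadditivity and (4) give $z^*<z(1+\Psi(L))e^{-L}\le\frac32z$. □

## 4. Approximation algorithms

### 4.1. A linear number of calls

**Algorithm 1.**

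1. Let $R$ be a singleton of value $z_0$.
2. For each $h\in T$, and for one item $h\notin T$ if there is any, repeat the following steps.
   - Set $z\leftarrow(1+\varepsilon)f(R)$, and let $S$ be the oracle's answer for $v^{h,z}$.
   - If $v^{h,z}(S)<z$, the call *fails*: move to the next $h$.
   - Otherwise replace $R$ with the subset of $S$ given by Lemma 3.2.
3. Return $R$.

**Theorem 4.1.** *With a $\rho$-oracle, Algorithm 1 has ratio $(1+\varepsilon)g(\rho)$ and makes at most $t+1+\log_{1+\varepsilon}n$ calls.*

*Proof.* The set $R$ is always feasible, because $\mathcal F$ is closed under subsets. At most $t+1$ calls fail. Every other call multiplies $f(R)$ by at least $1+\varepsilon$, which by (1) happens at most $\log_{1+\varepsilon}n$ times.

Let $h$ be the riskiest item of an optimal set $S^*$. All items outside $T$ define the same vector (3), so some call with profits $v=v^{h,z}$ fails. For that call, $v(S^*)\le\rho\,v(S)<\rho z$. Lemma 3.3 gives $z^*<g(\rho)(1+\varepsilon)f(R)$, and $f(R)$ never decreases afterwards. □

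The algorithm does not need to know $\rho$. For the 01-TB-KP with an exact solver, it returns a solution together with an upper bound that is $(1+\varepsilon)e^{1/e}$ times its value. In contrast, the continuous relaxation has an unbounded gap [12, Theorem 3.2].

### 4.2. Very few calls

**Theorem 4.2.** *With an exact oracle, ratio $\frac32(1+\varepsilon)$ is attained with $O(\log(2+\varepsilon^{-1}\log n))$ calls, for any $\varepsilon\in(0,1]$.*

*Proof.* Let $z_i=(1+\varepsilon)^iz_0$. Maintain indices $i\le i'$ such that a solution of value at least $z_i$ is known and $z^*\le\frac32z_{i'}$. By (1), we may start from $i=0$ and $i'=\lceil\log_{1+\varepsilon}n\rceil$. By Lemma 3.4, one call with profits $u^z$ at the middle index lets us move either $i$ or $i'$ there. Stop when $i'\le i+1$. □

**Observation.** The vectors $v^{h,z}$ and $u^z$ may be irrational. Round each entry down to a non-negative rational, with error at most $\varepsilon z/n$. Lemmas 3.2 and 3.4(a) still apply after a successful call. After a failed call, the bound $\rho z$ on the unrounded profit of $S^*$ becomes $(\rho+\varepsilon)z$, which raises the constants $g(\rho)$ and $3/2$ by at most $\varepsilon$. After rescaling $\varepsilon$, both algorithms therefore run in time polynomial in the input size and $1/\varepsilon$, apart from the oracle calls.

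### 4.3. The 01-TB-KP with side constraints

In the *capacitated* problem, a solution must belong to $\mathcal F$ and also satisfy $w(S)\le c$, where the weights $w_j\le c$ and the capacity are positive integers. The oracle handles $\mathcal F$ only.

**Theorem 4.3.** *With a $\rho$-oracle for $\mathcal F$, the capacitated problem can be solved with ratio $(1+\varepsilon)g(\rho+1)$ using at most $n(t+1+\log_{1+\varepsilon}n)$ calls.*

*Proof.* By the proof of Theorem 4.1, it suffices to do the following with $n$ calls. Given $v\ge0$ and $z>0$, find a solution $S$ with $v(S)\ge z$, or certify that all solutions have $v(S)<(\rho+1)z$. We use a variant of the method of [9] that never fixes an item.

For each item $i$, let $c_i=c-w_i+1$ and call the oracle with the following profits. Set $\tilde v_i=v_i$. Set $\tilde v_j=\max\{0,v_j-zw_j/c_i\}$ if $j\ne i$ and $w_j\le w_i$, and $\tilde v_j=0$ if $w_j>w_i$.

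Suppose that some answer $S$ has $\tilde v(S)\ge z$, and delete its items with $\tilde v_j=0$. If $w(S\setminus\{i\})<c_i$, then $S$ fits and $v(S)\ge z$. Otherwise take the shortest prefix of $S\setminus\{i\}$ of weight at least $c_i$. Its weight is at most $c_i-1+w_i=c$, and its profit under $v$ is at least $z$.

Suppose instead that all $n$ answers have $\tilde v(S)<z$. For any non-empty solution $S$, let $i$ be its heaviest item. Then $v(S)\le\tilde v(S)+z<(\rho+1)z$. □

Maximum-weight stable sets in perfect graphs can be found in polynomial time [7]. With a perfect conflict graph, we thus get ratio $e^{1/e}+\varepsilon$ without a capacity, and $e^{2/e}+\varepsilon$ with one.

## 5. Optimality of the ratios

### 5.1. Hiding a good solution

Fix a rational $\rho\ge1$ and a number $\delta\le1/4$ with $1/\delta$ an integer. Constants in $O(\delta)$ depend only on $\rho$. Let $k$ be an integer that is large in terms of $\delta$, let $m\ge6k/\delta$ be an integer, and put

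$$r=\lceil\delta k\rceil,\qquad a=r+\Big\lceil\frac{k}{(1-2\delta)\rho}\Big\rceil\le m .$$

There are three classes $A$, $B$, $C$ of $m$ items each. A set is *visible* if its numbers of items in the three classes are bounded by one of the triples

$$(a,r,r),\qquad(r,m,r),\qquad(r,r,m).$$

A *hidden set* has exactly $k$ items in each class. Our families consist of the visible sets and the subsets of some hidden sets.

Fix a rational $\bar e\in[e-\delta,e]$. Items of $A$ are deterministic and have profit $\rho/k$. Items of $B$ have profit $\bar e/k$ and $q_j=1/k$. Items of $C$ are deterministic. We use two versions of the instance.

- In the *plain* version, items of $C$ have profit 0, and we put $\rho'=\rho$.
- In the *capacitated* version, items of $C$ have profit $1/k$ and weight $3k$. All other items have weight 1, the capacity is $3k^2+2k$, and we put $\rho'=\rho+1$. Every hidden set fits, and no solution has more than $k$ items of $C$.

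**Lemma 5.1.** *Every visible solution has value at most $1+O(\delta)$. Every hidden set has a subset of value at least $g(\rho')-O(\delta)$.*

*Proof.* A set of $i$ items of $B$ has value

$$\bar e\,(i/k)(1-1/k)^i\le e\,(i/k)\,e^{-i/k}\le1. \tag{5}$$

At most $a$ items of $A$ are worth at most $1+O(\delta)$, and the items of $C$ in a solution are worth at most 1. At most $r$ items of any class are worth $O(\delta)$. Subadditivity gives the first claim.

For the second, keep the hidden items of $A$ and $C$, and $\lfloor kQ\rfloor$ hidden items of $B$, where $Q=\max\{0,1-\rho'/e\}$. As $k$ grows, the value tends to $(\rho'+\bar eQ)e^{-Q}\ge g(\rho')-\delta$. □

Given $v\ge0$, sort each class by non-increasing $v_j$, breaking ties by index. Call a hidden set $H$ *spread* for $v$ if every prefix $X$ of every class satisfies

$$|H\cap X|\le\sigma(|X|),\qquad\text{where }\sigma(x)=(1-\delta)\min\{x,r\}+\delta x .$$

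A prefix that violates this condition has $|X|>r$, and therefore

$$|H\cap X|>\max\{r,\ \delta|X|\}. \tag{6}$$

**Lemma 5.2.** *If $H$ is spread for $v$, then some visible set $S$ has $v(H)\le\rho\,v(S)$.*

*Proof.* Consider a class $Y$ with sorted values $v_1\ge\dots\ge v_m\ge v_{m+1}=0$ and prefixes $X_1,\dots,X_m$. Let $\tau_Y(i)$ be the sum of its $i$ largest values. Then

$$v(H\cap Y)=\sum_x(v_x-v_{x+1})\,|H\cap X_x|,\qquad\tau_Y(i)=\sum_x(v_x-v_{x+1})\min\{x,i\}.$$

For $Y=B$ and $Y=C$, this gives $v(H\cap Y)\le(1-\delta)\tau_Y(r)+\delta\tau_Y(m)$. For $A$ we use

$$|H\cap X_x|\le\min\{k,\sigma(x)\}\le\rho\big[(1-2\delta)\min\{x,a\}+2\delta\min\{x,r\}\big].$$

The last inequality holds for $x\ge a$ by the choice of $a$, and for $x\le a$ because $1-2\delta\ge\delta$. Hence

$$v(H\cap A)\le\rho\big[(1-2\delta)\tau_A(a)+2\delta\tau_A(r)\big]. \tag{7}$$

Let $M_1,M_2,M_3$ be the largest values of $v$ on visible sets of the three types. Adding the three bounds gives $v(H)\le\rho[(1-2\delta)M_1+\delta M_2+\delta M_3]\le\rho\max_iM_i$. □

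### 5.2. Number of oracle calls

The next two theorems allow randomized algorithms with unlimited computation. A *query* is an oracle call or a test of membership in $\mathcal F$. The algorithm must reach its ratio with probability at least $1/2$, for every instance and every valid oracle. The bounds hold for infinitely many $n$.

**Theorem 5.3.** *Fix a rational $\rho\ge1$ and $\lambda<g(\rho)$. With a $\rho$-oracle, ratio $\lambda$ requires $2^{\Omega(n)}$ queries. For the capacitated problem, the same holds for every $\lambda<g(\rho+1)$.*

*Proof.* Take $m=6k/\delta$, so that $r\ge\delta^2n/18$. Choose a hidden set $H$ uniformly at random, and let $\mathcal F_H$ consist of the visible sets and the subsets of $H$. By Lemma 5.1, for small $\delta$ no visible solution has ratio $\lambda$.

The oracle returns the best visible set, with fixed tie-breaking, whenever this is a valid answer. Otherwise it returns an optimal set.

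Fix $v$ and a prefix $X$ of size $x$, and let $s$ be the least integer above $\max\{r,\delta x\}$. The probability of (6) is at most

$$\binom xs\Big(\frac km\Big)^s\le\Big(\frac{e\delta x}{6s}\Big)^s\le2^{-r}.$$

By Lemma 5.2, the oracle therefore returns the best visible set except with probability at most $n2^{-r}$. A fixed non-visible set has more than $r$ items in some class, so it belongs to $\mathcal F_H$ with probability at most $(k/m)^r\le2^{-r}$.

Suppose that the algorithm makes at most $K$ queries. Fix its random bits and run it on the family of visible sets alone. This produces queries and an output that do not depend on $H$. Except with probability at most $(K+1)n2^{-r}$, the run on $\mathcal F_H$ is identical, and its output is visible or infeasible. Averaging over the random bits gives $(K+1)n2^{-r}\ge1/2$. □

**Theorem 5.4.** *With an exact oracle, any fixed ratio $\lambda<3/2$ requires $\Omega(n)$ queries.*

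*Proof.* Take $\rho=1$ and $m=6k/\delta$. Remove class $C$, and give the items of $B$ profit 2 and $q_j=1/2$. The visible sets are now those bounded by $(a,0)$ or $(r,m)$. Since $2i\,2^{-i}\le1$ for integers $i\ge0$, they have value at most $1+O(\delta)$. The hidden set $H$ consists of $k$ random items of $A$ and one random item $b\in B$. Its value is $3/2$.

Fix $v$. As before, (7) fails with probability at most $m2^{-r}$. Also, $v_b>2\delta\,v(B)$ with probability at most $1/(2\delta m)$. If neither event occurs, then

$$v(H)\le(1-2\delta)\tau_A(a)+2\delta\big(\tau_A(r)+v(B)\big),$$

so a visible set is optimal for $v$. A fixed non-visible set has more than $r$ items in $A$, and is feasible with probability at most $2^{-r}$. The last paragraph of the previous proof now gives $(K+1)\big(m2^{-r}+1/(2\delta m)\big)\ge1/2$. □

### 5.3. An explicit NP-hard family

We use the algorithm of Guruswami and Sudan [8]. Given $x$ distinct points of $\mathbb F_k\times\mathbb F_k$ and $d\ge1$, it lists all polynomials of degree at most $d$ whose graph contains more than $\sqrt{dx}$ of the points. Its running time is polynomial in $x$ and $k$.

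**Theorem 5.5.** *Fix a rational $\rho\ge1$ and $\lambda<g(\rho)$. There is a class of explicitly encoded families $\mathcal F$, with a polynomial-time membership test and a polynomial-time $\rho$-oracle, on which attaining ratio $\lambda$ is NP-hard. For the capacitated problem, the same holds for every $\lambda<g(\rho+1)$.*

*Proof.* Let $\Phi$ be a 3-CNF formula with $d+1\ge2$ variables. Choose a sufficiently large prime $k\ge d/\delta^2$ with $k=O(d)$, and let $m=k^2$. Identify each class with $\mathbb F_k\times\mathbb F_k$.

For an assignment $y\in\{0,1\}^{d+1}$, let $H_y$ be the hidden set that consists, in each class, of the graph of the polynomial with coefficient vector $y$. The family encoded by $\Phi$ consists of the visible sets and the subsets of those $H_y$ for which $y$ satisfies $\Phi$. By Lemma 5.1, $z^*\ge g(\rho')-O(\delta)$ if $\Phi$ is satisfiable, and $z^*\le1+O(\delta)$ otherwise. For small $\delta$, this proves hardness.

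A non-visible set has more than $r\ge d$ points in some class. These determine at most one polynomial of degree at most $d$, so membership can be tested by interpolation.

It remains to build the oracle. If $H_y$ is not spread for $v$, then by (6) some prefix $X$ satisfies

$$|H_y\cap X|>\sqrt{r\delta|X|}\ge\sqrt{d|X|}.$$

Running the Guruswami–Sudan algorithm on all $3m$ prefixes therefore lists every such $y$. Keep the listed coefficient vectors that are satisfying assignments, and return the best among their hidden sets and the best visible set. Every other hidden set of the family is spread, so the answer is valid by Lemma 5.2. □

### 5.4. Bipartite conflict graphs

The family of Theorem 5.5 is artificial. For $\rho=1$, a stronger assumption gives a natural one.

The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that, for every constant $\eta>0$, 3SAT on $\nu$ variables cannot be decided in time $O(2^{\nu^{1-\eta}})$. We use the following consequence of a theorem of Manurangsi [11, Theorem 1]. Under Almost-ETH, for every constant $\gamma>0$, no polynomial-time algorithm that is given a graph $G=(V,E)$ and an integer $s\le|V|$ can distinguish these cases:

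- **(Yes)** $G$ has a clique on $s$ vertices.
- **(No)** Every set of $s$ vertices spans at most $\gamma\binom s2$ edges.

The reduction below gives opposite roles to the two sides of a bipartite graph, as the reduction for the budgeted problem in [4] does. It does not depend on the results of that paper.

**Theorem 5.6.** *Assume Almost-ETH, and let $\mathcal F$ be the family of stable sets of a given bipartite graph. Then no polynomial-time algorithm has a constant ratio smaller than $e^{1/e}$.*

*Proof.* Take $\gamma=\delta^5/8$ and $k=\binom s2$. We may assume that $s$ is large, since bounded $s$ can be handled by enumeration. Choose a prime $M\in[s/\delta,2s/\delta]$. Label the vertices of $G$ with distinct vectors of $\mathbb F_M^D$, where $D=\lceil\log_M|V|\rceil$.

Side $A$ consists of the affine maps $\alpha:\mathbb F_M^D\to\mathbb F_M$, of which there are at most $M^2|V|$. Each is a deterministic item of profit $1/|A|$. Side $B$ consists of the edges of $G$, each with profit $\bar e/k$ and $q_j=1/k$. A map conflicts with an edge if it vanishes at one of the edge's endpoints. For a uniformly random $\alpha$, the values at the vertices are uniform and pairwise independent.

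In case (Yes), a fraction at least $1-s/M\ge1-\delta$ of the maps have no zero on the clique. Together with $\lfloor(1-1/e)k\rfloor$ clique edges, they form a stable set of value at least $e^{1/e}-O(\delta)$.

In case (No), let $S$ be a stable set, and let $W$ be the set of endpoints of the edges in $S\cap B$.

- Suppose that $|W|\ge M/\delta$. The number of zeros of a random $\alpha$ on $W$ has mean $\mu\ge1/\delta$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $\delta$. Hence $p(S\cap A)\le\delta$, and $f(S)\le1+\delta$ by (5).
- Suppose that $|W|<M/\delta\le2s/\delta^2$. If necessary, enlarge $W$ to $s$ vertices. Its edge density is the average of the densities of its $s$-element subsets, and so is at most $\gamma$. Since $s^2\le4k$, we get $|S\cap B|\le2\gamma s^2/\delta^4\le\delta k$. Hence $f(S)\le1+e\delta$.

For small $\delta$, an algorithm with ratio below $e^{1/e}$ would therefore distinguish the two cases. □

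**Observation.** In the same graphs, make all items deterministic, give each edge profit $1/k$, and allow at most $k$ edges. The optimum is then at least $2-\delta$ in case (Yes) and at most $1+\delta$ in case (No). Under Almost-ETH, the budgeted problem on bipartite graphs is thus strictly harder to approximate than the time-bomb problem. No guarantee for the budgeted problem could have yielded the constant $e^{1/e}$.

## 6. Conclusions

We determined how much a deterministic solver can guarantee for time-bomb packing under general downward-closed constraints. With an exact solver, the threshold is $3/2$ from $O(\log\log n)$ up to $o(n)$ calls, and $e^{1/e}$ from $O(n)$ up to $2^{o(n)}$ calls. With a $\rho$-approximate solver and polynomially many calls, it is $e^{\rho/e}$ for $\rho\le e$, and the loss due to time-bombs disappears for $\rho\ge e$.

Two questions remain open. We do not know whether $e^{2/e}$, which is optimal for the 01-TB-KP with general side constraints and an exact oracle for them, is also optimal for perfect conflict graphs. We have also not tested the algorithms computationally, and it would be useful to evaluate the profits (3) as a source of incumbents in the branch-and-bound algorithm of [12].
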